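\documentclass[twocolumn,prx]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Optimal Adversarial Attacks on Quantum Classifiers from a Single Unknown Copy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum learning systems can process data that exist only as quantum states, and their security under adversarial perturbations has become a central concern. Concentration of measure shows that a classifier of $n$ independently prepared qubits can be misled by altering $O(\sqrt n)$ of them. However, this perturbation depends on a classical description of the input, which an adversary who intercepts one quantum state cannot obtain. Here we prove that the description is unnecessary. In particular, suppose that a classifier assigns some label confidently on a fraction $p$ of the data. Then one fixed channel, applied to one copy of an unknown input, forces this label while disturbing only $O(\sqrt{n\ln(1/p)})$ sites on average. The bound is optimal, and holds with a universal constant for all product ensembles and local dimensions. It follows from an information--disturbance principle: the effect of consulting $I$ nats of the classical description can be reproduced exactly by a measurement that disturbs at most $I$ sites on average. In addition, we give an attack with the same scaling that runs in time polynomial in $n$ and $1/p$, based on a linear accumulation bound for the errors of quantum recovery maps. Our results show that neither the no-cloning theorem nor computational hardness removes the $\sqrt n$ vulnerability of quantum classifiers on independently encoded data.
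\end{abstract}
\maketitle

\section{Introduction}

Machine learning and quantum computation have both advanced rapidly, and their combination has produced learning models that act directly on quantum states \cite{Biamonte}. The input to such a model may come from a sensor, a simulator or a remote client, and need not be accompanied by any classical record. This raises a hope for security that has no classical counterpart. An unknown quantum state cannot be copied \cite{Wootters}, and it cannot be examined without being disturbed \cite{Fuchs}. An attacker might therefore be unable to find out which small perturbation would be harmful. Here we determine how much protection this effect gives when the features of the data are encoded independently.

Classical classifiers can be misled by tiny, carefully chosen perturbations \cite{Szegedy}. Quantum classifiers share this weakness, as has been shown numerically \cite{Lu} and on superconducting processors \cite{Ren}. The general explanation is concentration of measure. It was applied to Haar-random states by Liu and Wittek \cite{LiuWittek}, and to smoothly generated encoded data by Liao \emph{et al.} \cite{Liao}. Gong, Yuan, Li and Deng \cite{Gong} treated random product states of $n$ qubits, and showed that altering $O(\sqrt n)$ qubits gives a large adversarial risk. They regarded these perturbations as worst-case experimental noise, and proposed secret randomized encodings as a defense.

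In all of these bounds the perturbation is a function of the classical description of the input. An eavesdropper on a quantum link, like a noise process, can only apply a quantum channel to the state itself. Much less is known about such adversaries. Input-independent unitary perturbations have been found for particular classifiers \cite{GongDeng}, whereas sufficiently chaotic classifiers resist universal attacks by local unitaries \cite{Dowling}. The measurement cost of gradient attacks has also been studied \cite{LiCost}. For classical product data, Mahloujifar and Mahmoody \cite{MM} and Etesami, Mahloujifar and Mahmoody \cite{EMM} turned the concentration bounds \cite{MDM} into polynomial-time attacks, but these attacks read the entire input. Marton's transport inequality \cite{Marton} has been extended to the quantum $W_1$ distance \cite{DMTL,DR}, but a small $W_1$ distance does not supply a low-disturbance channel (see Proposition~\ref{prop:lower}). To our knowledge, no general vulnerability bound of this kind was available for an adversary with one unknown copy, even with unlimited computing power.

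In this paper, we construct such an attack for every classifier on product data. We first prove that any classical instruction $Y$, computed from the description $X$ of the input, can be replaced by a measurement of the input. The measurement reproduces the joint state of the instruction and the system exactly, and disturbs at most $I(X;Y)$ sites on average. We then choose an instruction that changes few sites and also reveals little information. This gives a version of Marton's inequality in which the transport is performed by a channel on the unknown state. The resulting bound $O(\sqrt{n\ln(1/p)})$ has the same form as the bound of Ref.~\cite{Gong} for a fully informed adversary, and we show that it is optimal. Finally, we achieve it in polynomial time, which extends the computational concentration of measure of Ref.~\cite{EMM} to nonorthogonal quantum data.

The measurement that we use is a rotated Petz map \cite{Petz,FR,Wilde,Junge}. Its one-step guarantee is due to Junge \emph{et al.} \cite{Junge}, and recovery maps have previously been combined with entropic chain rules, for example in Ref.~\cite{LiWinter}. Our estimate differs from gentle measurement bounds \cite{Winter,AR}, which keep the whole state close in trace distance. We count damaged sites, and this remains informative when many bits are extracted. The efficient attack needs two further tools. The first shows that the errors of recovery maps, interleaved with channels, add linearly in probability. The second implements these maps without the inverse-eigenvalue cost of the general algorithm \cite{PetzAlg}, which would be exponential here.

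The remainder of the paper has four sections. Section~\ref{sec:2} defines the data, the adversary and the disturbance. Section~\ref{sec:3} presents the information--disturbance bound, the transport inequality and their consequences for classifiers. Section~\ref{sec:4} gives the efficient attack, and Sec.~\ref{sec:5} concludes with open problems. Complete proofs of the theorems are in the appendices.

\section{Basic Concepts and General Framework}\label{sec:2}

We consider three parties. Alice prepares a data sample, Bob classifies it, and Eve acts on it in between. The sample consists of $n$ sites $A=A_1\cdots A_n$ of arbitrary finite dimensions. For each $i$, Alice independently draws a feature $x_i\in\cX_i$ from a distribution $\mu_i$ and prepares a pure state $\psi_{x_i}=\proj{\psi_{x_i}}$ on $A_i$. We write $\mu=\bigotimes_i\mu_i$ and $\psi_x=\bigotimes_i\psi_{x_i}$. For any distribution $\nu$ of feature strings we put
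\begin{align}
\rho_\nu=\E_{x\sim\nu}\psi_x,\qquad \sigma=\rho_\mu=\bigotimes_i\sigma_i .
\end{align}
Orthogonal states describe classical data, and Haar-random qubits give the setting of Ref.~\cite{Gong}. Mixed encodings are included by regarding Alice's private randomness as part of $x_i$. We take the sets $\cX_i$ to be finite, and explain where needed how continuous ensembles follow. Entropies and the relative entropy $D(\cdot\|\cdot)$ are measured in nats.

A classifier is an arbitrary measurement on $A$. We fix the label that Eve wants to force, and denote its effect by $0\le M\le I$. Thus $F(x)=\Tr(M\psi_x)$ is the probability of this label on a legitimate input. Eve knows the ensemble and the classifier. We call her \emph{informed} if she also knows $x$, and \emph{blind} otherwise.

\begin{definition}\label{def:1}
A blind attack is a quantum channel $\cA$ on $A$. Its disturbance on the input $x$ is
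\begin{align}
\Delta_x(\cA)=\sum_{i=1}^n\big(1-\Tr[\psi_{x_i}\,\cA(\psi_x)]\big),
\end{align}
where $\psi_{x_i}$ acts on $A_i$. We write $\Delta_\nu=\E_{x\sim\nu}\Delta_x$.
\end{definition}

If Alice were to test every site against the state that she prepared, $\Delta_x$ would be the expected number of failed tests. For classical data it is the expected Hamming distance. The subspace on which at most $m$ tests fail is spanned by the vectors obtained from $|\psi_x\rangle$ by errors on at most $m$ sites, so $\Delta_x$ measures error weight as in quantum error correction. For Haar-random qubits we show in Appendix~\ref{app:B} that
\begin{align}\label{eq:pauli}
\Delta_\mu(\cA)=\frac23\sum_Q\chi_Q|Q|,
\end{align}
where $\chi_Q$ is the probability of the Pauli error $Q$ in the Pauli twirl of $\cA$, and $|Q|$ is its weight. Minimizing a cost over channels with a prescribed output is the approach to quantum optimal transport of De Palma and Trevisan \cite{DT}.

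An attack that alters $m$ tensor factors has disturbance at most $m$. The converse need not hold. In particular, our attacks interact with all of the sites, just as a classical attacker reads all of the features.

\section{Attacking Unknown States with Recovery Measurements}\label{sec:3}

An informed attack has two stages. Eve computes an instruction $Y$ from $X$, such as a list of sites and new values, and then carries it out. Only the first stage uses the description. For a joint distribution $P$ of $X$ and $Y$, let $\rho_y=\sum_xP(x,y)\psi_x$ and $\rho=\sum_y\rho_y$. We replace the first stage by the \emph{recovery measurement}, which has Kraus operators
\begin{align}\label{eq:K}
K_y=\rho_y^{\,z}\,\rho^{-z},\qquad z=\frac{1+is}{2}.
\end{align}
Powers are taken on the support, and the real number $s$ is drawn from the probability density
\begin{align}
\beta(s)=\frac{\pi}{2(1+\cosh\pi s)}.
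\end{align}
The sum $\sum_yK_y^\dagger K_y$ projects onto the support of $\rho$. We complete the measurement with an outcome that never occurs on the data.

\begin{theorem}\label{thm:1}
For every joint distribution $P$ of $X$ and a finite-valued $Y$, the recovery measurement satisfies $K_y\rho K_y^\dagger=\rho_y$ for all $y$ and $s$. The channel $\mathcal M$ obtained by discarding $y$ and $s$ satisfies
\begin{align}\label{eq:thm1}
\Delta_{P_X}(\mathcal M)\le \E_Y D(P_{X|Y}\|\mu).
\end{align}
In particular, $\Delta_\mu(\mathcal M)\le I(X;Y)$ when $P_X=\mu$.
\end{theorem}

\begin{proof}
We outline the argument and give the details in Appendix~\ref{app:A}. If $Y$ is computed from $X$, every site passes its test. If $Y$ is produced by the recovery measurement, site $j$ fails with probability at most the conditional mutual information $I(X_j;Y|A)$. The measurement does not depend on $j$, so all $n$ bounds apply to the same channel. Strong subadditivity and the product form of $\mu$ bound their sum by the right side of Eq.~\eqref{eq:thm1}.
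\end{proof}

The bound depends neither on $n$ nor on the local dimensions. We stress that Eve need not learn the value of $Y$ that belongs to the true input, which may be impossible. She produces an outcome that has the correct joint state with the system. Bob does not know $x$ either, so this joint state determines all of his statistics. A first consequence is that every sparse informed attack has a blind counterpart.

\begin{corollary}\label{cor:1}
Let $|\cX_i|\le B$. Suppose that an informed attack changes $m>0$ features of $X\sim\mu$ on average, and that its output has distribution $\nu$. Then there is a blind attack with $\cA(\sigma)=\rho_\nu$ and $\Delta_\mu(\cA)\le m\ln(e^2nB/m)$.
\end{corollary}

Indeed, let $Y$ list the changed sites and their new values. Subadditivity and concavity of the entropy give $H(Y)\le m\ln(enB/m)$. Eve performs the recovery measurement and overwrites the listed sites, which adds at most $m$ to the disturbance.

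For attacks based on concentration of measure, a better choice of instruction removes both the logarithm and the dependence on $B$.

\begin{theorem}\label{thm:2}
For every product ensemble, finite or continuous, and all distributions $\nu_0,\nu_1$ of feature strings, there is a channel $\cA$ with $\cA(\rho_{\nu_0})=\rho_{\nu_1}$ and
\begin{align}\label{eq:thm2}
\Delta_{\nu_0}(\cA)\le15\sqrt{nD(\nu_0\|\mu)}+15\sqrt{nD(\nu_1\|\mu)} .
\end{align}
\end{theorem}

\begin{proof}
We describe the case $\nu_0=\mu$, with $D=D(\nu_1\|\mu)$, and leave the full proof to Appendix~\ref{app:B}. Marton's sequential coupling changes $O(\sqrt{nD})$ features on average. We compare its instruction with one that ignores the data and resamples each site with probability $\sqrt{D/n}$. The relative entropy between the two is also $O(\sqrt{nD})$, and it bounds $I(X;Y)$. By Theorem~\ref{thm:1}, obtaining the instruction costs no more, up to a constant, than this common bound.
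\end{proof}

We can now state the vulnerability of an arbitrary quantum classifier.

\begin{corollary}\label{cor:2}
Suppose that $F(x)\ge\theta$ on a set $\Omega$ with $\mu(\Omega)\ge p$.

(a) There is a blind attack with $\E_{x\sim\mu}\Tr[M\cA(\psi_x)]\ge\theta$ and $\Delta_\mu(\cA)\le15\sqrt{n\ln(1/p)}$.

(b) Let $\delta,\eta\in(0,1)$ and $\bar\Delta=15\sqrt{n\ln(1/p)}+15\sqrt{n\ln(1/\delta)}$. There is a blind attack such that every $x$ outside a set of measure less than $\delta$ satisfies
\begin{align}
\Tr[M\cA(\psi_x)]&\ge\theta-\eta,\\
\Delta_x(\cA)&\le\Big(1+\frac{1-\theta}{\eta}\Big)\bar\Delta .
\end{align}
\end{corollary}

\begin{proof}
Let $\nu_1$ be $\mu$ conditioned on $\Omega$. Part (a) is Theorem~\ref{thm:2} with $\nu_0=\mu$. For (b), put $f_\cA(x)=\Tr[M\cA(\psi_x)]-\eta\Delta_x(\cA)/\bar\Delta$. For every distribution $\nu_0\le\mu/\delta$, Theorem~\ref{thm:2} gives a channel with $\E_{\nu_0}f_\cA\ge\theta-\eta$. This expectation is affine in each argument, and the channels form a compact convex set. By the minimax theorem, one channel works for all such $\nu_0$. The set where $f_\cA<\theta-\eta$ then has measure less than $\delta$, since otherwise we could condition $\mu$ on it. Outside this set both inequalities follow from $\Delta_x\ge0$ and $M\le I$.
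\end{proof}

Part (b) also applies when Bob receives many copies and takes a majority vote, provided that $\theta-\eta>1/2$. Eve simply attacks each copy separately. In part (a), the average attacked state is exactly that of legitimate data from $\Omega$, so no test on the received sample can tell the two apart.

Since the constants do not depend on the local dimension, a site may be a large system. It may be a block of a concatenated code that protects one feature, with an encoder that Alice randomizes privately. Disturbing a fraction $O(1/\sqrt n)$ of the blocks still suffices, whatever the block size and Bob's decoder. A site may also be an entire many-body training example. Then $M$ describes an outcome of a quantum learning algorithm, supervised or not, and Corollary~\ref{cor:2} gives a blind poisoning attack that disturbs $O(\sqrt{n\ln(1/p)})$ of its $n$ examples.

The next result shows that the scaling is optimal. It also shows that the classical relative entropy in Eq.~\eqref{eq:thm2} cannot be replaced by the quantum one.

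\begin{proposition}\label{prop:lower}
Let the sites be Haar-random qubits.

(a) For $4\le\lambda\le\sqrt n/9$ there is a classifier with $F\ge1-e^{-\lambda^2/2}$ on a set of measure at least $e^{-55\lambda^2}$, such that $\Tr[M\cA(\sigma)]\ge1/2$ implies $\Delta_\mu(\cA)\ge\lambda\sqrt n/20$.

(b) The state $\rho=(I+Z^{\otimes n})/2^n$ has $D(\rho\|\sigma)=\ln2$, but $\cA(\sigma)=\rho$ implies $\Delta_\mu(\cA)\ge n/3$.
\end{proposition}

The proof is in Appendix~\ref{app:B}. The two states in (b) agree after any one qubit is traced out, so their $W_1$ distance is at most one. Hence Theorem~\ref{thm:2} cannot be deduced from closeness in $W_1$.

For Haar-random qubits, these results identify what ignorance of the input is worth. An informed adversary can rotate every qubit slightly. By Gaussian concentration on products of spheres \cite{Ledoux}, she reaches any set of constant measure with average disturbance $O(1)$. A blind adversary needs order $\sqrt n$ for some classifiers, and never needs more.

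\section{Generating Blind Adversarial Examples in Polynomial Time}\label{sec:4}

The measurement in Theorem~\ref{thm:2} involves powers of exponentially large matrices, so one might still hope for computational security. We now exclude this possibility. Assume that the local ensembles are given explicitly, and restrict each site to the span of its states. Let $B$ be such that all probabilities $\mu_i(x_i)$ and all eigenvalues of the $\sigma_i$ are at least $1/B$. We specify the target by a unitary circuit $\mathsf T$ that takes a classical string $x$ and accepts with probability $\alpha(x)$ when its output qubit is measured.

\begin{theorem}\label{thm:3}
Suppose that $\E_\mu\alpha\ge p$. Let $\nu=\alpha\mu/\E_\mu\alpha$ and $\epsilon\in(0,1)$. There is a quantum algorithm, acting on one copy of the input, whose channel $\cA$ satisfies
\begin{align}
\tfrac12\|\cA(\sigma)-\rho_\nu\|_1&\le\epsilon,\\
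\Delta_\mu(\cA)&\le C\big(\sqrt{n\ln(2/p)}+\ln B\big),
\end{align}
where $C$ is a universal constant. It uses $\mathrm{poly}(n,B,1/p,1/\epsilon)$ gates and calls to $\mathsf T$ and $\mathsf T^\dagger$.
\end{theorem}

\begin{proof}
We explain the three ideas here, and the full proof is in Appendix~\ref{app:C}. First, we cut the instruction of Theorem~\ref{thm:2} into pieces of logarithmic information content. Eve measures one piece, carries it out, and forgets everything except where it ended. All distributions that occur then have polynomially bounded densities with respect to $\mu$.

Second, we control the accumulation of errors. A triangle inequality would add the square roots of the failure probabilities and lose a factor of the number of pieces. We show that if the same $s$ is used throughout, the probabilities themselves add (Lemma~\ref{lem:chain}).

Third, every state that occurs has the form $\sigma^{1/2}R\sigma^{1/2}$, where $R$ is proportional to the effect of an efficient measurement. A resolvent identity cancels the small eigenvalues of $\sigma$ in Eq.~\eqref{eq:K}, and leaves only operators with polynomial condition numbers.
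\end{proof}

To attack a classifier with $F\ge\theta$ on a set of measure $p$, let $\mathsf T$ prepare $O(\epsilon^{-2}\ln(2/p\epsilon))$ copies of the state described by its classical input. It runs the classifier on each, and accepts if the target label has frequency at least $\theta-\epsilon$. No copy of Alice's state is involved. By Hoeffding's inequality, $\E_\mu\alpha\ge p/2$ and $\nu\{F<\theta-2\epsilon\}\le\epsilon$. Theorem~\ref{thm:3} therefore gives
\begin{align}
\E_{x\sim\mu}\Tr[M\cA(\psi_x)]\ge\theta-4\epsilon .
\end{align}
Eve uses the classifier's circuit and its inverse only as subroutines. She computes no gradients, so a barren plateau in the classifier does not hinder her.

Haar-random qubits are covered by dividing the Bloch sphere into cells of comparable area and diameter $O(\epsilon/n^2)$, with one representative state for each cell. This gives $B=\mathrm{poly}(n/\epsilon)$, and changes the success probability and the disturbance by $O(\epsilon)$. For fixed $\epsilon$ the efficient attack is thus optimal up to a constant factor, by Proposition~\ref{prop:lower}.

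\section{Conclusions and Outlook}\label{sec:5}

We have shown that the $\sqrt n$ vulnerability of quantum classifiers on product data can be exploited by a physical adversary. One unknown copy and polynomial time suffice, and the disturbance is optimal up to a constant. Our attack does not break the secret codebook of Ref.~\cite{Gong}, where Bob's measurement depends on information that Eve lacks. It explains why a resource of this kind is needed: without a shared secret, no encoding that treats independent features separately can protect a confident classifier beyond order $\sqrt n$ disturbed sites.

Several questions remain. Our proofs use the product structure of the ensemble, and it would be valuable to treat entangling feature maps and ground states of disordered Hamiltonians. We do not know whether a blind attack can also keep each output within $W_1$ distance $O(\sqrt n)$ of its own input, which is a stronger requirement than Definition~\ref{def:1}. It is also open whether the logarithm in Corollary~\ref{cor:1} is necessary, and whether the guarantee for individual inputs in Corollary~\ref{cor:2}(b) can be achieved efficiently. Finally, our circuits are far too deep for present devices, and a shallow version would allow an experimental test.

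\clearpage
\onecolumngrid
\appendix

\section{Disturbance Induced by Recovery Measurements}\label{app:A}

In this appendix we prove Theorem~\ref{thm:1}, together with the sequential bound needed for Theorem~\ref{thm:3}. We discard features of probability zero and restrict each site to the span of its states, so that $\sigma$ is invertible. Powers and logarithms of positive operators are defined to vanish on the kernel. We use the Hilbert--Schmidt inner product $\langle\xi,\xi'\rangle=\Tr\xi^\dagger\xi'$.

For $T=1$ the next lemma follows from Ref.~\cite{Junge}. Our proof extends the complex interpolation method of Refs.~\cite{Wilde,Junge} to a whole process.

\begin{lemma}\label{lem:chain}
Let $\omega_0,\dots,\omega_T$ be states on $LA$. Suppose that for $t=1,\dots,T$,
\begin{align}
\omega_{t-1}=\sum_y\omega_{t,y},\qquad \omega_t=\sum_y\cN_{t,y}(\omega_{t,y}),
\end{align}
where $\omega_{t,y}\ge0$ and each $\cN_{t,y}$ is the tensor product of a channel on $L$ and a channel on $A$. Let $I_t=I(L;Y|A)$ in the state $\sum_y\omega_{t,y}\otimes\proj y$. Let $K_{t,y}$ be given by Eq.~\eqref{eq:K} for $\rho_{t,y}=\Tr_L\omega_{t,y}$, with the same $s$ for all $t$. Define
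\begin{align}
\tilde\omega_0=\omega_0,\qquad \tilde\omega_t=\sum_y\cN_{t,y}\big(K_{t,y}\tilde\omega_{t-1}K_{t,y}^\dagger\big).
\end{align}
Then $\Tr_L(K_{t,y}\tilde\omega_{t-1}K_{t,y}^\dagger)=\rho_{t,y}$ and $\Tr_L\tilde\omega_t=\Tr_L\omega_t$ for all $t,y,s$. Moreover, every projector $\Pi$ with $\Pi\omega_T=\omega_T$ satisfies
\begin{align}\label{eq:chain}
\int\beta(s)\big[1-\Tr(\Pi\tilde\omega_T)\big]ds\le\sum_{t=1}^TI_t .
\end{align}
\end{lemma}

\begin{proof}
The statements about marginals follow by induction from $K_y\rho K_y^\dagger=\rho_y$ and the product form of the channels.

For Eq.~\eqref{eq:chain}, first fix $t$ and drop it from the notation. Write $\omega=\omega_{t-1}$, $\omega'=\omega_t$ and $\rho=\Tr_L\omega$. For complex $\zeta$ define a linear map from operators to tuples of operators, and a second map back, by
\begin{align}
U(\zeta)\xi=\Big(\rho_y^{\zeta/2}\rho^{-\zeta/2}\,\xi\,\omega^{-(1-\zeta)/2}\omega_y^{(1-\zeta)/2}\Big)_y,\qquad
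V\big((\xi_y)_y\big)=\sum_y\cN_y\big(\xi_y\omega_y^{1/2}\big)\,\omega'^{-1/2}.
\end{align}
We establish three properties.

(i) The block matrix
$\left(\begin{smallmatrix}\xi_y\xi_y^\dagger&\xi_y\omega_y^{1/2}\\ \omega_y^{1/2}\xi_y^\dagger&\omega_y\end{smallmatrix}\right)$
is positive. Apply $\cN_y$ to each block, sum over $y$, and take the Schur complement. For $\xi'=V((\xi_y)_y)$ this gives
\begin{align}\label{eq:schur}
\xi'\xi'^\dagger\le\sum_y\cN_y(\xi_y\xi_y^\dagger).
\end{align}
Taking traces shows that $V$ is a contraction.

(ii) If $\zeta=is$, the factors to the left of $\xi$ in $U(\zeta)\xi$ have norm at most one. The factors $Q_y$ to its right satisfy $\sum_yQ_yQ_y^\dagger\le I$. Hence $U(is)$ is a contraction. If $\zeta=1+is$, the factor on the left is $K_y$ and the factor on the right has norm at most one. The components of $U(1+is)\xi$ therefore satisfy
\begin{align}\label{eq:left}
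\xi_y\xi_y^\dagger\le K_y\xi\xi^\dagger K_y^\dagger .
\end{align}

(iii) The support projectors of $\rho_y$, $\rho$, $\omega$ and $\omega_y$ all fix $\omega_y^{1/2}$. Thus $U(0)\omega^{1/2}=(\omega_y^{1/2})_y$, and clearly $V((\omega_y^{1/2})_y)=\omega'^{1/2}$. These are unit vectors. If a contraction maps one unit vector to another, its adjoint maps the second back to the first. Therefore $G(\zeta)=VU(\zeta)$ satisfies $G(0)\omega^{1/2}=\omega'^{1/2}$, $G(0)^\dagger\omega'^{1/2}=\omega^{1/2}$, and
\begin{align}
\langle\omega'^{1/2},G'(0)\omega^{1/2}\rangle
&=\frac{d}{d\zeta}\sum_y\Tr\big[\omega_y\,\rho_y^{\zeta/2}\rho^{-\zeta/2}\omega^{\zeta/2}\omega_y^{-\zeta/2}\big]\Big|_{\zeta=0}\nonumber\\
&=\frac12\sum_y\Tr\big[\omega_y(\ln\rho_y-\ln\rho+\ln\omega-\ln\omega_y)\big]=-\frac{I_t}2 .
\end{align}

Now restore the index $t$, and put
\begin{align}
\xi(\zeta)=G_T(\zeta)\cdots G_1(\zeta)\,\omega_0^{1/2},\qquad g(\zeta)=\langle\omega_T^{1/2},\xi(\zeta)\rangle .
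\end{align}
The function $g$ is entire and is bounded on the strip $0\le\mathrm{Re}\,\zeta\le1$. By (iii) and the product rule, $g(0)=1$ and $g'(0)=-\frac12\sum_tI_t$. By (i) and (ii), $|g(is)|\le1$. For $\zeta=1+is$, Eqs.~\eqref{eq:schur} and \eqref{eq:left} give $\xi\xi^\dagger\le\tilde\omega_T$ by induction, so
\begin{align}\label{eq:gbound}
|g(1+is)|^2=|\langle\omega_T^{1/2},\Pi\xi\rangle|^2\le\Tr(\Pi\xi\xi^\dagger)\le\Tr(\Pi\tilde\omega_T)\le1 .
\end{align}
The bounded harmonic function $1-\mathrm{Re}\,g$ is thus nonnegative on both boundary lines. In the Poisson formula for the strip we drop the line $\mathrm{Re}\,\zeta=0$, and obtain for $0<\vartheta<1$
\begin{align}
1-\mathrm{Re}\,g(\vartheta)\ge\int\frac{\sin\pi\vartheta}{2(\cosh\pi s+\cos\pi\vartheta)}\big[1-|g(1+is)|\big]ds .
\end{align}
Dividing by $\vartheta$ and letting $\vartheta\to0$ gives $\frac12\sum_tI_t\ge\int\beta(s)[1-|g(1+is)|]ds$. Since $1-|g|\ge\frac12(1-|g|^2)$, Eq.~\eqref{eq:gbound} completes the proof.
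\end{proof}

\begin{lemma}\label{lem:sum}
In the state $\sum_{x,y}P(x,y)\proj x\otimes\psi_x\otimes\proj y$, and for every distribution $q$ of $Y$,
\begin{align}
\sum_{j=1}^nI(X_j;Y|A)\le\E_YD(P_{X|Y}\|\mu)\le D(P\|\mu\times q).
\end{align}
\end{lemma}

\begin{proof}
For a distribution $\nu$ let $\nu_{X_jA}=\E_{x\sim\nu}\proj{x_j}\otimes\psi_x$, and define
\begin{align}
\Phi(\nu)=\sum_j\big[D(\nu_{X_jA}\|\mu_{X_jA})-D(\rho_\nu\|\sigma)\big].
\end{align}
Data processing gives $\Phi\ge0$. Since $\mu_{X_jA}=\mu_{X_jA_j}\otimes\bigotimes_{i\ne j}\sigma_i$, expanding the relative entropies gives
\begin{align}\label{eq:Phi}
\Phi(\nu)=-\sum_jH(X_j|A)_\nu-\E_\nu\ln\mu(X)+\Tr(\rho_\nu\ln\sigma).
\end{align}
Strong subadditivity implies $\sum_jH(X_j|A)\ge H(X|A)=H(\nu)-H(\rho_\nu)$. Hence $\Phi(\nu)\le D(\nu\|\mu)-D(\rho_\nu\|\sigma)\le D(\nu\|\mu)$. The last two terms of Eq.~\eqref{eq:Phi} are linear in $\nu$, so
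\begin{align}
\sum_jI(X_j;Y|A)=\E_Y\Phi(P_{X|Y})-\Phi(P_X)\le\E_YD(P_{X|Y}\|\mu).
\end{align}
The right side equals $D(P\|\mu\times q)-D(P_Y\|q)$, which proves the second inequality.
\end{proof}

We now prove Theorem~\ref{thm:1}. The identity $K_y\rho K_y^\dagger=\rho_y$ holds because $z+\bar z=1$ and $\rho_y\le\rho$. For each $j$, apply Lemma~\ref{lem:chain} with $T=1$, identity channels, and
\begin{align}\label{eq:test}
\omega_{1,y}=\sum_xP(x,y)\proj{x_j}_L\otimes\psi_x,\qquad \Pi_j=\sum_{a\in\cX_j}\proj a_L\otimes(\psi_a)_{A_j}.
\end{align}
The operators $K_y$ are the same for every $j$. The lemma bounds the $j$th term of $\Delta_{P_X}(\mathcal M)$ by $I(X_j;Y|A)$, and Lemma~\ref{lem:sum} bounds the sum. This proves Theorem~\ref{thm:1}.

\section{Analytical Derivations for the Blind Transport Inequality}\label{app:B}

In this appendix we prove Theorem~\ref{thm:2} and Proposition~\ref{prop:lower}. We begin with a classical procedure. It is Marton's coupling \cite{Marton}, with an extra integer that records how much each change reveals.

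Fix $0<\gamma\le1/2$. An instruction is a string $y=(y_1,\dots,y_n)$. The symbol $y_i=*$ leaves site $i$ alone. The symbol $y_i=(b,k)$, with $b\in\cX_i$ and an integer level $k\ge1$, overwrites the feature by $b$. Define weights and a reference distribution by
\begin{align}
c(*)=\gamma,\quad c(b,k)=k,\qquad q_i(*)=1-\gamma,\quad q_i(b,k)=\gamma\mu_i(b)2^{-k},
\end{align}
and put $c(y)=\sum_ic(y_i)$ and $q=\bigotimes_iq_i$. An instruction overwrites at most $c(y)$ sites.

Given a target $\nu$ and an input $X\sim\mu$, we generate $Y$ and the output $X'$ from left to right. At site $i$ let $r(a)=\nu(a|X'_{<i})/\mu_i(a)$, and set
\begin{align}
u=(1-r)_+,\qquad v=(r-1)_+,\qquad \tau=\E_{\mu_i}u=\E_{\mu_i}v,\qquad m(a,b)=\frac{u(a)v(b)}{\tau},
\end{align}
with $m=0$ if $\tau=0$. Split $m=\sum_km_k$, where $m_1=\min(m,2\gamma)$ and $m_k=\min(m,2^k\gamma)-\min(m,2^{k-1}\gamma)$ for $k\ge2$. If $X_i=a$, choose $Y_i=(b,k)$ with probability $\mu_i(b)m_k(a,b)$, and $Y_i=*$ with the remaining probability $1-u(a)$. Let $X_i'$ be the result of applying $Y_i$.

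\begin{lemma}\label{lem:coupling}
The output $X'$ has distribution $\nu$. Each symbol satisfies $P(y_i|x,y_{<i})\le4^{c(y_i)}q_i(y_i)$, and
\begin{align}
\E c(Y)\le3\gamma n+3D(\nu\|\mu)/\gamma .
\end{align}
\end{lemma}

\begin{proof}
The feature $X_i$ is independent of $(X_{<i},Y_{<i})$. Conditionally on these variables, $X_i'$ has distribution $(1-u+v)\mu_i=r\mu_i$. This proves the first claim. The second follows from $m_k\le2^k\gamma$ and $(1-\gamma)^{-1}\le4^\gamma$.

For the third, write $\log^+=\max(\log_2,0)$. If $m_k>0$, then $k\le1+\log^+(m/\gamma)$. Put $t=|r-1|$, so that $\tau=\frac12\E_{\mu_i}t$. Using $m/\gamma=(u/\gamma)(v/\gamma)(\gamma/\tau)$, we bound the conditional expectation of $c(Y_i)$ by
\begin{align}\label{eq:weight}
\gamma+\E_{\mu_i\times\mu_i}\big[m\,(1+\log^+(m/\gamma))\big]\le\gamma+\tau\log^+(\gamma/\tau)+\E_{\mu_i}\big[t\,(\tfrac12+\log^+(t/\gamma))\big].
\end{align}
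The middle term is at most $\gamma$. With $\phi(r)=r\ln r-r+1$, we claim that
\begin{align}
t\,\big(\tfrac12+\log^+(t/\gamma)\big)\le\gamma/2+3\phi(r)/\gamma .
\end{align}
This is clear for $t\le\gamma$. Otherwise we use $\frac12+\log_2w\le w$ for $w\ge1$. For $\gamma<t\le1$ the left side is at most $t^2/\gamma$, and $t^2\le3\phi(r)$. For $t>1$ it is at most $t(\log_2t+1/\gamma)\le t(1+\ln t)/\gamma$. The inequality $t(1+\ln t)\le3\phi(1+t)$ holds at $t=1$, and it persists because $2+\ln t\le3\ln(1+t)$ for $t\ge1$. This proves the claim.

Thus Eq.~\eqref{eq:weight} is at most $3\gamma+3D(r\mu_i\|\mu_i)/\gamma$. Summing over $i$ and using the chain rule for relative entropy proves the lemma.
\end{proof}

We now prove Theorem~\ref{thm:2}, first for finite ensembles. Put $D_\ell=D(\nu_\ell\|\mu)$ for $\ell=0,1$. If some $D_\ell>n/4$, Eve discards the input and prepares $\rho_{\nu_1}$, at cost at most $n$. Otherwise let $\gamma_\ell=\sqrt{D_\ell/n}$. If $D_\ell=0$, the corresponding half of the following construction is omitted.

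Draw $X\sim\mu$, and run the procedure on it independently for $\nu_0$ and $\nu_1$. This gives pairs $(Y^0,X^0)$ and $(Y^1,X^1)$, with reference distributions $q^0$ and $q^1$. Let $\bar Y^0$ be obtained from $Y^0$ by replacing each symbol $(b,k)$ at a site $i$ by $(X_i,k)$. The map $(X,Y^0)\mapsto(X^0,\bar Y^0)$ is an involution that preserves both $\mu\times q^0$ and the weight. Put $Y=(\bar Y^0,Y^1)$, and let $c(Y)$ be the sum of the two weights. By Lemma~\ref{lem:coupling}, the distribution $P$ of $(X^0,Y)$ satisfies
\begin{align}
P(x^0,y)\le4^{c(y)}\mu(x^0)\,(q^0\times q^1)(y),\qquad \E c(Y)\le6\sqrt{nD_0}+6\sqrt{nD_1}.
\end{align}
Here $X^0\sim\nu_0$, and applying $\bar Y^0$ and then $Y^1$ to $X^0$ gives $X^1\sim\nu_1$.

Eve performs the recovery measurement for $P$, and then replaces the sites named in $y$ by the prescribed states. The measurement leaves the unnormalized state $\rho_y$, so her output is exactly $\rho_{\nu_1}$. By Theorem~\ref{thm:1} and Lemma~\ref{lem:sum}, the measurement has disturbance at most $(\ln4)\,\E c(Y)$. Replacing a site does not affect the tests on other sites, so the replacements add at most $\E c(Y)$. Since $6(1+\ln4)<15$, Eq.~\eqref{eq:thm2} follows.

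For continuous ensembles, divide the pure states of each site into finitely many cells of small diameter, and replace each state by a representative of its cell. This does not increase $D_0$ or $D_1$. As the diameter tends to zero, the resulting channels have a convergent subsequence, and both conclusions pass to the limit. This completes the proof of Theorem~\ref{thm:2}.

We turn to Haar-random qubits. Expand the Kraus operators of $\cA$ in Pauli strings as $K=\sum_Q\hat K(Q)Q$, so that $\chi_Q=\sum_K|\hat K(Q)|^2$. For a Pauli matrix $P$ on qubit $i$ put $T_{i,P}=2^{-n}\Tr[P_i\cA(P_i)]$. Then $T_{i,P}=\sum_Q\pm\chi_Q$, where the sign is negative if $Q$ anticommutes with $P_i$. Averaging over the Bloch sphere shows that the $i$th test fails with probability
\begin{align}
\frac12-\frac16\sum_{P=X,Y,Z}T_{i,P}=\frac23\sum_{Q:\,Q_i\ne I}\chi_Q .
\end{align}
This proves Eq.~\eqref{eq:pauli}.

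For Proposition~\ref{prop:lower}(a), let $w=\lambda\sqrt n$, and let $M$ project onto $\sum_iZ_i\ge w$. The variables $z_i=\Tr(Z\psi_{x_i})$ are uniform on $[-1,1]$. On $\Omega=\{\sum_iz_i\ge2w\}$, Hoeffding's inequality gives $F\ge1-e^{-\lambda^2/2}$. Let $\nu$ have density $\prod_i(1+9\lambda z_i/\sqrt n)$ with respect to $\mu$. Under $\nu$ the mean of $\sum_iz_i$ is $3w$, so $\nu(\Omega)\ge1/2$. Also $D(\nu\|\mu)\le27\lambda^2$. The inequality $D(\nu\|\mu)\ge\nu(\Omega)\ln[1/\mu(\Omega)]-\ln2$ now gives $\mu(\Omega)\ge e^{-55\lambda^2}$.

Apply $\cA$ to a uniformly random computational basis state, and measure the output in the same basis. Let $S$ and $S'$ be the values of $\sum_iZ_i$ before and after. Bit $i$ flips with probability $(1-T_{i,Z})/2$, so Eq.~\eqref{eq:pauli} gives $\E|S'-S|\le3\Delta_\mu(\cA)$. By assumption $\Pr[S'\ge w]\ge1/2$, whereas $\Pr[S>w/2]\le e^{-\lambda^2/8}\le e^{-2}$. Clipping $S$ and $S'$ to the interval $[w/2,w]$ yields $3\Delta_\mu(\cA)\ge\frac w2(\frac12-e^{-2})$. Hence $\Delta_\mu(\cA)\ge w/20$.

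For (b), the range of every Kraus operator lies in the support of $\rho$, so $K=Z^{\otimes n}K$. Thus $\chi_Q$ is unchanged when $Q$ is multiplied by $Z^{\otimes n}$. Since $|Q|+|Z^{\otimes n}Q|\ge n$, the mean weight is at least $n/2$. Equation~\eqref{eq:pauli} gives $\Delta_\mu(\cA)\ge n/3$.

\section{Construction of the Polynomial-Time Attack}\label{app:C}

In this appendix we prove Theorem~\ref{thm:3}. The word polynomial always refers to $n$, $B$, $1/p$ and $1/\epsilon$. The assumptions imply that $|\cX_i|\le B$ and $\dim A_i\le B$.

\subsection{The exact attack and its disturbance}

Put $f=\alpha+\epsilon p/2$ and $h=f/\E_\mu f$. Then $h\le2/p$, and $h\mu$ is within total variation distance $\epsilon/2$ of $\nu$. Apply the procedure of Appendix~\ref{app:B} to the target $h\mu$, with
\begin{align}
D=\ln(2/p),\qquad\gamma=\min\{\sqrt{D/n},1/2\},\qquad\Lambda=\log_2(2nB/p).
\end{align}
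If $D>n/4$, the claimed disturbance bound is trivial and only the implementation matters. Otherwise Lemma~\ref{lem:coupling} gives $\E c(Y)\le6\sqrt{nD}$.

Since $u\le1$ and $u,v\le B\tau$, we have $m\le B$. Hence only levels $k\le k_0=\lceil\log_2(B/\gamma)\rceil=O(\Lambda)$ occur. We move the $q_i$-probability of all higher levels to the level $k_0$, which preserves Lemma~\ref{lem:coupling}.

Cut $Y$ into consecutive pieces from left to right. A piece ends as soon as its weight reaches $\Lambda$, or at site $n$. Every piece has weight at most $\Lambda+k_0$. Let $E_t$ be the event that a piece starts at site $t$, and let $\pi_t=\Pr[E_t]$. The expected number of pieces satisfies
\begin{align}\label{eq:pieces}
1\le N:=\sum_t\pi_t\le1+\E c(Y)/\Lambda .
\end{align}
Let $q^{(t)}$ be the distribution of a piece that starts at $t$ and whose symbols are drawn independently from the $q_i$.

The string $X^{(t)}=(X'_{<t},X_{\ge t})$ has distribution $h_{t-1}\mu$, where $h_{t-1}(x)=\E_\mu[h|x_{<t}]$. Given $X^{(t)}=x$ and $E_t$, the next piece $y$ has a probability $P_t(y|x)$ that does not depend on the earlier symbols. Therefore
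\begin{align}\label{eq:w}
\Pr[E_t,\ X^{(t)}=x,\ \text{piece}=y]=\mu(x)\,q^{(t)}(y)\,w_{t,y}(x),\qquad
w_{t,y}(x)=w_t(x)\frac{P_t(y|x)}{q^{(t)}(y)},
\end{align}
where $w_t(x)=h_{t-1}(x)\Pr[E_t|X^{(t)}=x]$. By Lemma~\ref{lem:coupling}, both $w_t$ and $w_{t,y}$ are at most $W=(2/p)4^{\Lambda+k_0}$. This bound is polynomial, and $\ln(nW)=O(\Lambda)$.

For a nonnegative function $w$ write $\rho[w]=\E_{x\sim\mu}w(x)\psi_x$. Eve draws $s$ once and keeps a classical pointer $J$, initially equal to $1$. She runs rounds $t=1,\dots,n$. If $J\ne t$, she is idle. If $J=t$, she measures with the operators
\begin{align}\label{eq:Kt}
K_{t,y}=\sqrt{q^{(t)}(y)}\;\rho[w_{t,y}]^z\,\rho[w_t]^{-z}.
\end{align}
She then replaces the sites named in $y$, moves $J$ to the first site after the piece, and discards $y$.

Fix a site $j$. In the informed version of this process, where the pieces are computed from the features, let $L$ hold the current feature of site $j$. Let $\omega_t$ be the state of $LAJ$ after round $t$. These states satisfy the hypotheses of Lemma~\ref{lem:chain}, with $AJ$ in place of $A$ and with ``idle'' as an additional outcome. Up to irrelevant phases, the associated recovery measurements are those of Eq.~\eqref{eq:Kt}. Thus Eve's outcomes in each round have their classical distribution, and her final state is $\rho[h]$.

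Site $j$ can fail Alice's test only if it has been overwritten or the test $\Pi_j$ of Eq.~\eqref{eq:test} fails. The first possibility contributes at most $\E c(Y)$ in total. For the second, the conditional mutual information in round $t$ vanishes when $J\ne t$. Conditioned on $E_t$, the distribution in Eq.~\eqref{eq:w} has density at most $W/\pi_t$ with respect to $\mu\times q^{(t)}$. Lemmas~\ref{lem:chain} and \ref{lem:sum}, concavity, and Eq.~\eqref{eq:pieces} give
\begin{align}\label{eq:exactcost}
\Delta_\mu\le\E c(Y)+\sum_t\pi_t\ln\frac W{\pi_t}\le\E c(Y)+N\ln(nW)=O\big(\E c(Y)+\Lambda\big)=O\big(\sqrt{nD}+\ln B\big).
\end{align}

It remains to implement this attack so that the joint state of the input string and the output changes by at most $\epsilon/(2n)$ in trace distance. This changes the disturbance by less than one and gives both claims of the theorem. Since $\beta$ has exponential tails, we may assume $|s|=O(\ln(2n/\epsilon))$.

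\subsection{Estimating the weights}

Call a quantity estimable if, with calls to $\mathsf T$, it can be computed in polynomial time with any prescribed inverse-polynomial additive error and failure probability. We show that $w_t(x)$ and $w_{t,y}(x)$ are estimable.

The conditional means $\E_\mu[f|x_{\le i}]$ lie in $[\epsilon p/2,2]$. They are estimated by sampling the remaining features and running $\mathsf T$. This gives $h_{t-1}$ and the densities $r$, whose estimates we normalize to have mean one. On the convex set of such densities, $u,v\le B\tau$ implies that $m=uv/\tau$ is $3B^2$-Lipschitz in the supremum norm of $r$. Each $m_k$ is a $1$-Lipschitz function of $m$. Hence all symbol probabilities are estimable.

The ratio $P_t(y|x)/q^{(t)}(y)$ is a product of at most $n$ estimable factors. They lie in the intervals $[0,4^{c(y_i)}]$, whose upper endpoints have product at most $W$. The ratio is therefore estimable. Finally, the choice at site $i$ depends on the past only through $X'_{<i}$. Given $X^{(t)}=x$, the symbols $Y_i$ with $i<t$ are consequently independent. The symbol $(x_i,k)$ has probability $\sum_a\mu_i(a)m_k(a,x_i)/r(x_i)$, where $r\ge\epsilon p/4$, and $*$ has the remaining probability. Sampling these symbols and checking whether a piece ends at $t-1$ estimates $\Pr[E_t|X^{(t)}=x]$.

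\subsection{Implementing the measurement}

Fix a round and drop the index $t$. For an inverse-polynomial $\eta\le1$, replace $w_y$ and $w$ in Eq.~\eqref{eq:Kt} by $w_y+\eta$ and $w+\eta$. Since $w=\sum_yq(y)w_y$, the resulting operators $\tilde K_y$ satisfy $\sum_y\tilde K_y^\dagger\tilde K_y=I$.

For positive operators $\rho$ and $\rho'$ we have
\begin{align}
\|\rho^z-\rho'^z\|_2\le|1+is|\,\|\rho^{1/2}-\rho'^{1/2}\|_2\le|1+is|\,\|\rho-\rho'\|_1^{1/2}.
\end{align}
The first step follows by expanding in the two eigenbases, because $\lambda\mapsto\lambda^{1+is}$ is $|1+is|$-Lipschitz on $[0,\infty)$. The second is the Powers--St{\o}rmer inequality \cite{PS}. Now $\rho[w+\eta]-\rho[w]=\eta\sigma$, and likewise for $w_y$. On a purification of $\rho[w]$, the outputs of the two measurements therefore differ in norm by
\begin{align}\label{eq:reg}
\Big(\sum_y\|(\tilde K_y-K_y)\rho[w]^z\|_2^2\Big)^{1/2}
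&\le\|\rho[w]^z-\rho[w+\eta]^z\|_2+\Big(\sum_yq(y)\|\rho[w_y+\eta]^z-\rho[w_y]^z\|_2^2\Big)^{1/2}\nonumber\\
&\le2|1+is|\sqrt\eta .
\end{align}
In the exact attack, the unnormalized state that enters this measurement is precisely $\rho[w]$. Replacing the rounds one at a time, starting from the last, thus causes a total error $O(n|1+is|\sqrt\eta)$. We choose $\eta$ to make this small enough.

We implement $\tilde K_y$ with block encodings, that is, circuits that contain a given operator, divided by a known normalization, as a block. We use the following facts from Ref.~\cite{QSVT}. Block encodings of adjoints, products, linear combinations and inverses can be formed at a cost polynomial in the normalizations, the number and size of the coefficients, the condition numbers and the inverse precision. Moreover, amplitude amplification converts a block encoding of an isometry into an approximate implementation of the isometry on all inputs, at a cost polynomial in the normalization and the inverse precision. Sufficiently small inverse-polynomial errors in the given encodings are allowed. We nest these operations only a constant number of times.

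Let $\tilde w$ be one of the functions $w+\eta$ or $w_y+\eta$, and put
\begin{align}
R=\sigma^{-1/2}\rho[\tilde w]\,\sigma^{-1/2}=\sum_x\tilde w(x)\bigotimes_i\big(\mu_i(x_i)\,\sigma_i^{-1/2}\psi_{x_i}\sigma_i^{-1/2}\big).
\end{align}
The operators in parentheses form a measurement on each site, so $\eta I\le R\le(W+1)I$. Consider the circuit that performs these local measurements, estimates $\tilde w$ on the outcome, and accepts with probability equal to the estimate divided by $W+1$. Its acceptance effect approximates $R/(W+1)$ in operator norm. Running it coherently, copying the acceptance bit and running it backwards gives a block encoding of $R$. The same construction works controlled on $y$.

Next we encode $\Gamma[\tilde w]=\rho[\tilde w]^z\sigma^{-1/2}$. For $\lambda=e^\xi$ define
\begin{align}
C_\xi=\Big(\frac{\sigma}{\sigma+\lambda}\Big)^{1/2},\qquad S_\xi=\Big(\frac{\lambda}{\sigma+\lambda}\Big)^{1/2},\qquad H_\xi=C_\xi RC_\xi+S_\xi^2 .
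\end{align}
The contractions $C_\xi$ and $S_\xi$ are diagonal in a known product basis and have efficiently computable eigenvalues. They therefore have efficient block encodings. Since $C_\xi^2+S_\xi^2=I$, we have $\eta I\le H_\xi\le(W+1)I$ for every $\xi$. Writing $\rho=\rho[\tilde w]$, we have the identities
\begin{align}
\rho+\lambda=(\sigma+\lambda)^{1/2}H_\xi(\sigma+\lambda)^{1/2},\qquad
\rho^z=\frac{\sin\pi z}{\pi}\int_0^\infty\lambda^{z-1}(\rho+\lambda)^{-1}\rho\,d\lambda .
\end{align}
Together with $\rho\sigma^{-1/2}=\sigma^{1/2}R$, they give
\begin{align}\label{eq:resolvent}
\Gamma[\tilde w]=\frac{\cosh(\pi s/2)}{\pi}\int_{-\infty}^\infty e^{is\xi/2}\,S_\xi H_\xi^{-1}C_\xi R\;d\xi .
\end{align}
The prefactor, the integrand and its derivative in $\xi$ are polynomially bounded. Since $B^{-n}I\le\sigma\le I$, we also have $\|C_\xi\|\le e^{-\xi/2}$ and $\|S_\xi\|\le(B^ne^\xi)^{1/2}$. The integral can therefore be restricted to an interval of polynomial length, and replaced by a Riemann sum with polynomially many terms. This yields a block encoding of $\Gamma[\tilde w]$ with polynomial cost and normalization. Its condition number is polynomial as well, because $\Gamma[\tilde w]^\dagger\Gamma[\tilde w]=R$.

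Finally, the isometry of the measurement is
\begin{align}
\sum_y|y\rangle\otimes\tilde K_y=\sum_y\sqrt{q(y)}\,|y\rangle\otimes\Gamma[w_y+\eta]\,\Gamma[w+\eta]^{-1}.
\end{align}
The state $\sum_y\sqrt{q(y)}|y\rangle$ is prepared one symbol at a time. We thus obtain a block encoding of this isometry, and amplitude amplification implements it to any inverse-polynomial precision. Taking the error in each round to be a small multiple of $\epsilon/n^2$, and combining with Eqs.~\eqref{eq:exactcost} and \eqref{eq:reg}, completes the proof of Theorem~\ref{thm:3}.

\end{document}
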